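# What Can Be Pruned from a Submodularity Graph? Tight Trade-offs for Pruning with Small Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodularity graph of Zhou, Ouyang, Chang, Bilmes and Guestrin guides the pruning of a ground set using only values on pairs and the global gains $f(u|V\setminus u)$. We ask how much of the optimum any method can preserve with this information, and what changes when pairs are replaced by larger sets. We answer this up to constant factors for sums of $\alpha$-th powers of modular functions, $0\le\alpha<1$. These include their square-root objective ($\alpha=1/2$) and all coverage functions ($\alpha=0$). Suppose a method keeps $m$ of $n$ elements for a budget of $k$, knows all global gains, and makes $Q\ge n^6$ exact queries of size at most $t$. The optimal ratio is
$$\Theta_\alpha\Big(\min\Big\{1,\ \frac mn+\Big(\frac kn+\frac{t\min\{t,\log Q\}}{k}\Big)^{1-\alpha}\Big\}\Big).$$
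In the worst case, the edges of the graph are therefore worth only a constant factor. Yet queries much smaller than the budget recover the greedy guarantee. The threshold size is $\Theta(\sqrt k)$ with unlimited queries and $\Theta(\sqrt k+k/\log n)$ with polynomially many.

## 1 Introduction

A summary of a large collection should be short and should avoid repeating itself. Both requirements are commonly modeled by a normalized monotone submodular function $f$ on a ground set $V$ of $n$ elements. Submodularity means that the marginal gain $f(v|S)=f(S+v)-f(S)$ can only decrease as $S$ grows. The task is to approximate
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}f(S).$$
The greedy algorithm achieves a factor $1-1/e$ [1], but it repeatedly scans all of $V$ and evaluates sets of up to $k$ elements.

Zhou et al. [2] proposed to shrink $V$ first. Their *submodularity graph* has edge weights
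$$w_{uv}=f(v|u)-f(u|V\setminus u),$$
and their algorithm, submodular sparsification (SS), discards the heads of light edges. They also define a conditional graph, in which $f(v|S+u)$ replaces $f(v|u)$. The premise is that discarding elements needs only pairwise interactions, even if selecting them needs interactions of high order. SS performs very well in their experiments, where $f$ is a sum of square roots of modular functions.

This premise suggests a quantitative question. *On such objectives, how many elements must a pruning method examine together, and what is each kind of information in the graph worth?*

### 1.1 Main Contribution

Let $R_\alpha$ be the best fraction of OPT that can be guaranteed when $m$ elements are kept, all global gains are known, and $Q$ queries of size at most $t$ are allowed. Theorem 2 shows that
$$R_\alpha=\Theta_\alpha\Big(\min\Big\{1,\ \frac mn+\Big(\frac kn\Big)^{1-\alpha}+\Big(\frac{t\min\{t,\log Q\}}{k}\Big)^{1-\alpha}\Big\}\Big).\tag{1}$$
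The three terms are the values of random sampling, of the global gains, and of the small queries. Combining these resources gains at most a constant factor. The hardness holds for randomized adaptive methods with exact answers and unlimited computation.

For the submodularity graph ($t=2$) and the square-root objective, Eq. (1) becomes
$$\Theta\big(m/n+\sqrt{k/n}+1/\sqrt k\big).$$
This is attained without reading any edge.

Larger queries help more than one might expect. We give a greedy algorithm on a surrogate function that achieves $1-1/e-\epsilon$ on every coverage function. It works for all $t\ge C\sqrt{k/\epsilon}$ and makes $\mathrm{poly}(n)\,2^{O(k/(\epsilon t))}$ queries (Theorem 1).

The main difficulty is to match this dependence on $Q$. Exact answers allow a method to magnify tiny differences by combining queries with huge coefficients. We prove an inequality for combinations of *few* small queries that holds whatever the coefficients are (Lemma 6). We then build into the objective a perturbation that masks all such combinations at once.

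### 1.2 Related Work

Pruning by global gains appears in Wei, Iyer and Bilmes [3]. The bound stated for SS [2] is additive and rests on a sampling assumption; we do not use it. Nath and Kuhnle [4] and Kuhnle [5] prove multiplicative pruning guarantees. In particular, $1-1/e$ is tight for monotone submodular functions with polynomially many queries [5]. These works do not restrict query size.

Downie, Gharesifard and Smith [6] study maximization from values on sets of size at most $t$. They show that $t/k$ cannot be beaten for general monotone submodular functions, and give guarantees that depend on curvature parameters. Running greedy for $t$ steps achieves $\Omega(t/k)$. For coverage functions, Eq. (1) improves this by a factor of order $\min\{t,\log Q\}$ until the ratio becomes constant, and shows that nothing more is possible.

The scale $\sqrt k$ originates in the approximate inclusion–exclusion theorem of Linial and Nisan [7]. For $t\le\sqrt k$, the $t$-wise intersections of $k$ sets determine the size of their union within a factor $\Theta(k/t^2)$. Together with exhaustive search, this already gives the algorithmic side of Eq. (1) for $\alpha=0$ and unlimited $Q$. Their lower bound concerns the estimation of one union, rather than the search for a good subset.

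The exponent $k/t$ appears in degree–weight trade-offs for OR [8, 9], and our algorithm follows the same principle. It needs a surrogate that is itself submodular, since approximate values alone may be useless for efficient maximization [10]. Surrogates that average $f$ over subsets were used for another purpose by Filmus and Ward [11]. The lower bounds of [8, 9] concern the size of coefficients, so they do not directly limit the number of exact queries.

Our hard instances start from an idea of Balkanski, Rubinstein and Singer [12]. To prove hardness of optimization from samples, they make a signed combination of binomial coverage functions imitate a modular function on small sets. We need a quantitatively optimal imitation that is shared by all groups, leaves the global gains unchanged, and survives adaptive queries. Our perturbation uses the exponential scaling of Woodruff and Zhang [13].

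## 2 Pruning with Small Queries

Fix $\alpha\in[0,1)$. Put $\phi(0)=0$ and $\phi(y)=y^\alpha$ for $y>0$. Throughout, $\log$ has base 2.

**Definition 1.** The class $\mathcal F_\alpha$ consists of the finite sums
$$f(S)=\sum_j\lambda_j\,\phi(\omega_j(S)),$$
where $\lambda_j\ge0$ and each $\omega_j(S)=\sum_{v\in S}\omega_j(v)$ is a nonnegative modular function.

The class $\mathcal F_{1/2}$ is the feature based family used in [2]. The class $\mathcal F_0$ is that of weighted coverage functions, and contains facility location. For any set function $h$, its *global gains* are $\ell_h(u)=h(V)-h(V-u)$.

**Definition 2.** An $(m,t,Q)$-*pruner* is a randomized algorithm that receives all $\ell_f(u)$, adaptively queries $f$ on at most $Q$ sets of size at most $t$, and outputs $V'\subseteq V$ with $|V'|\le m$. It has *ratio* $R$ if
$$\mathbb E\max_{S\subseteq V',\,|S|\le k}f(S)\ge R\cdot\mathrm{OPT}\qquad\text{for all }f\in\mathcal F_\alpha.$$
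We write $R_\alpha$ for the supremum of the achievable ratios.

Every method that reads only the submodularity graph has $t=2$. Conditional graphs with $|S|\le t-2$ are also allowed. Ordinary maximization is the case $m=k$.

Let $\mu_z^A$ be the law of a subset of $A$ that contains each element independently with probability $z$, and let $\mu_z=\mu_z^V$. Write $\Delta\phi(y)=\phi(y+1)-\phi(y)$. We begin with two elementary lemmas.

**Lemma 1.**

(a) $\mathcal F_\alpha\subseteq\mathcal F_0$.

(b) If $f\in\mathcal F_\alpha$ and $S_1,\dots,S_L$ are disjoint, then $f(\bigcup_i S_i)\ge L^{\alpha-1}\sum_i f(S_i)$.

(c) For $i\ge1$ and $y\ge0$, we have $|\Delta^i\phi(y)|\le1$ and $|\Delta^i\phi(0)|\ge c_\alpha2^{-i}$, where $c_\alpha>0$.

*Proof.* All three claims are immediate for $\alpha=0$. For $\alpha>0$, part (b) is Jensen's inequality, and
$$\phi(y)=C_\alpha\int_0^\infty(1-e^{-sy})s^{-1-\alpha}\,ds.$$
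The quantity $1-e^{-s\omega(S)}$ is the probability that $S$ meets a random set containing each $v$ independently with probability $1-e^{-s\omega(v)}$. This proves (a). Also,
$$|\Delta^i\phi(y)|=C_\alpha\int_0^\infty e^{-sy}(1-e^{-s})^is^{-1-\alpha}\,ds\le\phi(1)=1.$$
Restricting the integral to $s\ge1$ gives the lower bound at $y=0$. ∎

**Lemma 2.** If $\beta(y)=\sum_{i=0}^dc_iy^i$, then $\sum_i|c_i|\le(4e)^d\sum_{j=0}^d|\beta(j/d)|$.

*Proof.* Interpolate at the points $j/d$. The absolute coefficients of the $j$-th Lagrange polynomial sum to at most $2^dd^d/(j!(d-j)!)\le4^dd^d/d!\le(4e)^d$. ∎

The remaining proofs are in the Appendix.

## 3 Pruning Algorithms

### 3.1 Pruning without Edges

The first two terms of Eq. (1) need no queries.

**Proposition 1.** A uniformly random $m$-set has ratio $m/n$. If $\alpha>0$, the $k$ elements with the largest global gains have value at least $\alpha(k/n)^{1-\alpha}\mathrm{OPT}$.

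### 3.2 Greedy on a Subsampled Surrogate

A sparse random subset of $S$ usually misses a feature that $S$ covers only once. We correct this by combining several sampling rates with signed coefficients. The coefficients come from a concave polynomial, which keeps the combination submodular.

**Lemma 3.** For every integer $D\ge1$, there is a polynomial $P_D$ of degree at most $3D$ that is concave and nondecreasing on $[0,1]$, with $P_D(0)=0$, $P_D(1)=1$ and $P_D(y)\ge1-31/(D^2y)$ for $0<y\le1$.

> **Algorithm 1: Small-Query Greedy**
>
> **Input:** $V,f,k,t,\epsilon$. If $t\ge k$, run ordinary greedy. Otherwise:
>
> 1. Set $D=\lceil558k/(\epsilon t)\rceil$ and $\eta=31/(\epsilon D^2)$.
> 2. Expand $1-P_D(1-y)=\sum_{j=1}^{3D}c_jy^j$. Set $r_j=1-(1-\eta)^j$ and $\Lambda=\sum_j|c_j|$.
> 3. For a set $S$, let $\tilde g(S)$ be the average of $J=\lceil8\Lambda^2k^2\epsilon^{-2}\ln(2nk/\epsilon)\rceil$ fresh independent samples of
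> $$\sum_jc_j\,f(T_j)\,\mathbf 1[|T_j|\le t],\qquad T_j\sim\mu^S_{r_j}.$$
> 4. Starting from $S=\emptyset$, repeat $k$ times: add an element $v\notin S$ that maximizes $\tilde g(S+v)$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $f\in\mathcal F_0$, $0<\epsilon\le1/4$ and $t\ge\min\{k,C\sqrt{k/\epsilon}\}$. Then Algorithm 1 makes at most $nk^3\log(2n)\,2^{Ck/(\epsilon t)}$ queries, all of size at most $t$, and
$$\mathbb E f(S)\ge(1-e^{-1})(1-4\epsilon)\,\mathrm{OPT}.$$

When $t$ or $Q$ is too small for budget $k$, we run the algorithm repeatedly with a smaller budget and take the union of the outputs. Disjoint greedy runs are also used in [5]. Here Lemma 1(b) makes their values accumulate.

**Proposition 2.** If $Q\ge n^6$, there is a $(k,t,Q)$-pruner with ratio
$$\Omega\big(\min\{1,\ t\min\{t,\log Q\}/k\}^{1-\alpha}\big).$$

## 4 Limits of Pruning

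In this section, $Q\ge n\ge2$, and $V$ is partitioned into $N=n/k$ *groups* of size $k$. One group will be valuable, and the pruner will be unable to tell which. Set
$$d=\min\{t,\lceil C_1\ln Q\rceil\},\qquad p=\frac{\gamma d}{t},\qquad z_0=\frac p{4d^2},\qquad \rho=N^{\alpha-1}+(kz_0)^{\alpha-1}.$$
Here $C_1\ge192$ is a large absolute constant, and $\gamma=\gamma(\alpha)\le1/3$ comes from Lemma 6.

Our goal is the bound $R_\alpha\le m/n+131\rho$, so we may assume $\rho\le1/18$. It follows that $kz_0\ge1$ and $p\ge1/n$. Note also that $\rho\ge1/n$.

### 4.1 Hiding a Valuable Group

Every set function has a unique Möbius expansion $h(T)=\sum_{S\subseteq T}\hat h(S)$.

**Definition 3.** A set function $h$ is $M$-*hidden* if $\hat h(S)=0$ for $|S|\le d$, and $|\hat h(S)|\le Mp^{|S|}$ for all $S$.

A hidden function vanishes on sets of size at most $d$. We construct such functions by extrapolating a sampling rate to zero.

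**Lemma 4.** There are finitely many $z_j\in[z_0,p]$ and $\theta_j\in\mathbb R$, indexed by $j\ge1$, such that
$$\sum_j|\theta_j|\le2,\qquad\sum_j\theta_j=1,\qquad\sum_j\theta_jz_j^i=0\quad(1\le i\le d).$$

For $x\subseteq V$, define two members of $\mathcal F_\alpha$:
$$\psi_x(S)=\phi(|x\cap S|),\qquad\tilde\psi_x(S)=\frac1n\sum_{w\in V}\phi\big(|x\cap S|+N\,\mathbf 1[w\in S]\big).$$
The heavy element $w$ is rarely in a given $k$-set. It is always in $V$, so it suppresses the global gains of the elements of $x$.

Let $A$ be a union of groups, each included independently with probability $1/2$. For a group $G$, let $\chi_G(A)=1$ if $G\subseteq A$, and $\chi_G(A)=-1$ otherwise. Define
$$\Pi_G=\sum_{v\in G}\tilde\psi_{\{v\}},\qquad H_G=2\sum_j\frac{\theta_j}{z_j}\,\mathbb E_A\Big[\chi_G(A)\,\mathbb E_{x\sim\mu^A_{z_j}}\tilde\psi_x\Big],$$
$$s_G=\Pi_G-k\tilde\psi_\emptyset-H_G,\qquad\Gamma_G=\sum_{v\in G}\psi_{\{v\}}-\sum_j\frac{\theta_j}{z_j}\,\mathbb E_{x\sim\mu^G_{z_j}}\psi_x.$$
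The term $\Pi_G$ makes $G$ valuable, and the rest of $s_G$ cancels it on small sets. The functions $\Gamma_G$ will adjust the global gains.

**Lemma 5.** The function $s_G$ is $10n^2$-hidden, and $|\ell_{s_G}(u)|\le8\rho$ for all $u$. The function $\Gamma_G$ is $2n$-hidden, and $\ell_{\Gamma_G}(u)=\kappa\,\mathbf 1[u\in G]$ for some $\kappa\ge1/2$ that does not depend on $G$.

Fix a permutation $\pi$ of $V$ that acts as a $k$-cycle on every group. Put $\bar h(S)=\frac1k\sum_{i=0}^{k-1}h(\pi^iS)$, and call $h$ *invariant* if $\bar h=h$. The global gains of an invariant function have a common value $\ell_h[G]$ on each group $G$. Hence
$$h^\circ=h-\sum_G\frac{\ell_h[G]}{\kappa}\,\Gamma_G\tag{2}$$
is invariant, depends linearly on $h$, and has all global gains equal to zero.

### 4.2 Masking Exact Values

If $t>d$, the function $s_G^\circ$ need not vanish on the queries. The next lemma bounds what few queries can extract from it.

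A $q$-*test* is a linear functional $a(h)=\sum_Ta_Th(T)$ that involves at most $q$ sets $T$, each of size at most $t$. Its coefficients are arbitrary reals. Let $\nu=\frac1d\sum_{i=1}^d\mu_{ip/d}$.

**Lemma 6.** There is $\gamma=\gamma(\alpha)\in(0,1/3]$ such that the following holds whenever $t\ge d\ge64\ln(q+1)$ and $p=\gamma d/t$. For every $q$-test $a$ and every $M$-hidden $h$,
$$|a(h)|\le Me^{-d}\,\mathbb E_{x\sim\nu}|a(\psi_x)|.$$

A test thus responds far more to a random feature $\psi_x$ than to a hidden function, which suggests perturbing the weights of these features. Independent perturbations of size $\nu(x)$ would largely cancel, so we use uneven sizes.

**Lemma 7.** Given at most $2^n$ real functions on $2^V$, there are weights $W_x\ge0$ with $\sum_{x\subseteq V}W_x\le1/n$ such that every linear combination $\Phi$ of at most $Q$ of the functions satisfies
$$\max_xW_x|\Phi(x)|\ge c\,Q^{-4}\,\mathbb E_{x\sim\nu}|\Phi(x)|.$$
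Here $c>0$ is an absolute constant.

Apply Lemma 7 to the functions $x\mapsto\bar\psi_x^{\,\circ}(T)$ with $|T|\le t$. With independent standard Gaussians $Z_x$, define
$$Y=\frac1{2\sqrt n}\sum_xW_xZ_x\bar\psi_x.$$

### 4.3 Analysis of the Hard Instances

We still need a background function that absorbs all negative coefficients and does not depend on the valuable group. Put
$$B=2\sum_j\frac{|\theta_j|}{z_j}\mathbb E_A\mathbb E_{x\sim\mu^A_{z_j}}\tilde\psi_x,\qquad\Gamma_G^+=\sum_{v\in G}\psi_{\{v\}}+\sum_j\frac{|\theta_j|}{z_j}\mathbb E_{x\sim\mu^G_{z_j}}\psi_x,$$
$$f_0=k\tilde\psi_\emptyset+B+\sum_xW_x\bar\psi_x+18\rho\sum_G\Gamma_G^+.$$
The instance with valuable group $G$ is
$$f_G=f_0+Y^\circ+s_G^\circ.$$

**Proposition 3.** With probability at least $1-1/n$ over $Z$, we have $f_G\in\mathcal F_\alpha$, $f_G(G)\ge k$, and
$$f_G(S)\le|S\cap G|+129\rho k\qquad\text{for all }|S|\le k.$$

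We regard a pruner as defined on all real answers, always respecting its limits $m,t,Q$. It can then be run on any set function.

**Proposition 4.** For every $(m,t,Q)$-pruner and every group $G$, the output distributions on $f_G$ and on $f_0+Y^\circ$, taken over $Z$ and the pruner's coins, differ by at most $1/n$ in total variation.

The function $f_0+Y^\circ$ does not depend on $G$. So the pruner keeps only about an $m/n$ fraction of a random valuable group. With Section 3, this gives the main result.

**Theorem 2.** Fix $\alpha\in[0,1)$. For all integers $n\ge2$, $1\le k\le m\le n$, $t\ge1$ and $Q\ge n^6$,
$$R_\alpha=\Theta_\alpha\Big(\min\Big\{1,\ \frac mn+\Big(\frac kn\Big)^{1-\alpha}+\Big(\frac{t\min\{t,\log Q\}}{k}\Big)^{1-\alpha}\Big\}\Big).$$
The upper bound on $R_\alpha$ holds for all $Q\ge n$.

**Remarks:** When $m=o(n)$, a constant ratio is possible exactly when $t=\Omega(\sqrt k+k/\log Q)$. By Theorem 1, queries of this order already give $1-1/e-\epsilon$ for any fixed $\epsilon$, even with $m=k$. Discarding and selecting therefore need the same order of interaction in the worst case. Extra room in $V'$ contributes only the term $m/n$ of a random sample.

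The good behavior of SS in [2] must accordingly rely on properties of the data beyond the form of the objective. Our results are worst-case statements. The hard instances use exponentially many features, and we have not optimized the constants in Algorithm 1.

## 5 Appendix

Throughout, $S^*$ denotes an optimal solution.

### 5.1 Proof of Proposition 1

Order $S^*$ as $v_1,v_2,\dots$. By submodularity,
$$f(S^*\cap V')\ge\sum_i\mathbf 1[v_i\in V']\,f(v_i|\{v_1,\dots,v_{i-1}\}).$$
Taking expectations proves the first claim.

For the second, drop the features with $\omega_j(V)=0$ and define the modular function
$$b(T)=\sum_j\lambda_j\,\omega_j(T)\,\omega_j(V)^{\alpha-1}.$$
Concavity gives $\ell_f(u)\ge\alpha b(u)$. Hölder's inequality gives $f(S^*)\le b(S^*)^\alpha b(V)^{1-\alpha}$.

Let $S$ hold the $k$ largest global gains. Their sum is at most $f(S)$ by submodularity. Hence $\alpha b(S^*)\le f(S)$ and $\alpha b(V)\le(n/k)f(S)$. It follows that $\alpha f(S^*)\le(n/k)^{1-\alpha}f(S)$. ∎

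### 5.2 Proof of Lemma 3

We use a power of the Fejér kernel, as in Jackson's approximation theorem. For $u=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, let
$$F(u)=\frac{\sin^2(D\vartheta)}{D^2\sin^2\vartheta}=\frac{1-T_D(1-2u)}{2D^2u},$$
where $T_D$ is the Chebyshev polynomial. Then $F$ is a polynomial of degree $D-1$, and $0\le F(u)\le1/(D^2u)$. If $u\le D^{-2}$, then $D\vartheta\le\pi/2$, so $F(u)\ge4/\pi^2$. Define
$$P_D(y)=\frac{\int_0^1\min\{y,u\}F(u)^3\,du}{\int_0^1uF(u)^3\,du}.$$
On $[0,1]$ this is a concave nondecreasing polynomial of degree at most $3D$, with the required endpoint values. The denominator is at least $(4/\pi^2)^3/(2D^4)\ge1/(31D^4)$. Therefore
$$1-P_D(y)\le31D^4\int_y^1\frac{du}{D^6u^2}\le\frac{31}{D^2y}.\qquad∎$$

### 5.3 Proof of Theorem 1

The case $t\ge k$ is the classical greedy guarantee. Suppose $t<k$. Then $558/\epsilon\le D\le1116k/(\epsilon t)$ and $\eta<1$.

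Write $f(S)=\sum_x\lambda_x\mathbf 1[x\cap S\ne\emptyset]$ with $\lambda_x\ge0$. Since $\sum_jc_j=1$, we have $P_D(y)=\sum_jc_j(1-(1-y)^j)$. Consequently,
$$g(S):=\sum_jc_j\,\mathbb E_{T\sim\mu^S_{r_j}}f(T)=\sum_x\lambda_x\,P_D\big(1-(1-\eta)^{|x\cap S|}\big).$$
Each term on the right is a concave nondecreasing function of $|x\cap S|$, so $g$ is monotone submodular. Since $P_D(\eta)\ge1-\epsilon$, we also have $(1-\epsilon)f\le g\le f$.

We next bound the estimation error for $|S|\le k$. We have $r_j\le3D\eta\le t/(6k)$, so the Chernoff bound gives $\Pr[|T_j|>t]\le2^{-t}$. The bias of $\tilde g(S)$ is therefore at most $\Lambda2^{-t}\mathrm{OPT}$.

By Lemma 2, $\Lambda=2^{O(D)}$. Also $D\le1116t/C^2$ and $t\ge C\sqrt{k/\epsilon}$. For large $C$, these give
$$\Lambda2^{-t}\le2^{-t/2}\le\epsilon/(2k).$$
Each sample has absolute value at most $\Lambda\,\mathrm{OPT}$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ all of the at most $nk$ estimates are within $\epsilon\,\mathrm{OPT}/k$ of $g$.

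On this event, every step increases $g(S)$ by at least $\big(g(S^*)-2\epsilon\,\mathrm{OPT}-g(S)\big)/k$. After $k$ steps,
$$f(S)\ge g(S)\ge(1-e^{-1})(1-3\epsilon)\mathrm{OPT}.$$
Multiplying by $1-\epsilon$ gives the claimed expectation. Finally, as $1/\epsilon\le D$, the number of queries is at most $3DJnk\le nk^3\log(2n)\,2^{O(D)}$. ∎

### 5.4 Proof of Proposition 2

For a small absolute constant $c'>0$, put
$$k'=\min\big\{k,\ \max\{1,\lfloor c't\min\{t,\log Q\}\rfloor\}\big\},\qquad L=\lfloor k/k'\rfloor.$$
Run Algorithm 1 $L$ times with budget $k'$ and $\epsilon=1/20$, each time on the elements not yet chosen. Let the outputs be $S_1,\dots,S_L$, and return their union $U$.

Either $k'=1$, or both $k'\le c't^2$ and $k'/t\le c'\log Q$. So Theorem 1 applies, with ratio at least $1/2$. The total number of queries is at most $n^5Q^{20Cc'}\le Q$.

The set $S^*\setminus U$ is available in every run, and it splits into at most $2L$ sets of size at most $k'$. By subadditivity, $\mathbb Ef(S_i)\ge\mathbb Ef(S^*\setminus U)/(4L)$. Lemma 1(b) now gives
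$$\mathbb Ef(U)\ge\tfrac14L^{\alpha-1}\,\mathbb Ef(S^*\setminus U)\ge\tfrac14L^{\alpha-1}\big(\mathrm{OPT}-\mathbb Ef(U)\big).$$
Hence $\mathbb Ef(U)\ge\frac15(k'/k)^{1-\alpha}\mathrm{OPT}$. ∎

### 5.5 Proof of Lemma 4

Let $\beta$ be a polynomial of degree at most $d$, and let $H=\max_{[0,p]}|\beta|$. Markov's polynomial inequality states that $|\beta'|\le2d^2H/p$ on $[0,p]$. Thus $H\le\max_{[z_0,p]}|\beta|+H/2$, and
$$|\beta(0)|\le2\max_{[z_0,p]}|\beta|.$$
So no hyperplane strictly separates $(1,0,\dots,0)$ from the compact set $\{\pm2(1,z,\dots,z^d):z\in[z_0,p]\}$. The point is therefore a finite convex combination of points of this set. ∎

### 5.6 Proof of Lemma 5

*Möbius coefficients.* For a signed measure $\sigma$ on $2^V$ and $y\ge0$, put $h_y(T)=\sum_x\sigma(x)\phi(y+|x\cap T|)$. Newton's difference formula gives
$$\hat h_y(S)=\Delta^{|S|}\phi(y)\cdot\sigma\{x:x\supseteq S\}.\tag{3}$$

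Write $s_G=\sum_x\sigma(x)\tilde\psi_x$ as in its definition. The total mass of $\sigma$ is zero. For $S\ne\emptyset$,
$$\sigma\{x\supseteq S\}=\mathbf 1[|S|=1,\ S\subseteq G]-2\,\mathbb E\big[\chi_G(A)\mathbf 1[S\subseteq A]\big]\sum_j\theta_jz_j^{|S|-1}.$$
The factor $2\,\mathbb E[\cdots]$ lies in $[0,1]$, and it equals $\mathbf 1[S\subseteq G]$ when $|S|=1$. By Lemma 4, the whole expression vanishes for $|S|\le d$ and has absolute value at most $2p^{|S|-1}$ otherwise. By Eq. (3) and Lemma 1(c), both $h_0$ and $h_N$ are $(2/p)$-hidden.

Now $s_G(T)=h_0(T)+\frac{|T|}{n}h(T)$, where $h=h_N-h_0$. The Möbius coefficient of $T\mapsto|T|h(T)$ at $S$ is
$$|S|\hat h(S)+\sum_{v\in S}\hat h(S-v).$$
So $s_G$ is $M$-hidden with $M=2/p+4/p+4/p^2\le10n^2$.

For $\Gamma_G$, use Eq. (3) with $y=0$, and with $\mathbf 1[S\subseteq G]$ in place of $2\,\mathbb E[\cdots]$. Since $\Gamma_G(\emptyset)=0$, it is $(2/p)$-hidden, and $2/p\le2n$.

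*Global gains.* An invariant $h\in\mathcal F_\alpha$ satisfies
$$0\le\ell_h[G]\le h(G)/k\tag{4}$$
by submodularity. For $|S|\le k$, concavity and subadditivity of $\phi$ give
$$\mathbb E_{x\sim\mu_z^A}\psi_x(S)\le(kz)^\alpha,\qquad\psi_x(S)\le\tilde\psi_x(S)\le\psi_x(S)+N^{\alpha-1}.\tag{5}$$

The function $\Gamma_G$ depends only on $S\cap G$, and its first sum has global gains $1$ on $G$. By Eqs. (4) and (5),
$$|\kappa-1|\le\sum_j|\theta_j|(kz_j)^{\alpha-1}\le2\rho\le1/2.$$

For $s_G$, we bound its three terms separately. First, $\phi(N+1)-\phi(N)\le N^{\alpha-1}$ and $\phi(N+1)\le2N^\alpha$. Separating the cases $w\ne u$ and $w=u$ gives
$$0\le\ell_{\Pi_G}(u)\le N^{\alpha-1}+2kN^\alpha/n=3N^{\alpha-1}.$$
Second, $k\tilde\psi_\emptyset$ has global gains $N^{\alpha-1}$. Third, Eq. (5) and $kz_j\ge1$ show that the function $B$ of Section 4.3 satisfies
$$B(S)\le4\sum_j\frac{|\theta_j|}{z_j}(kz_j)^\alpha\le8k(kz_0)^{\alpha-1}\qquad(|S|\le k).\tag{6}$$
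Both $B+H_G$ and $B-H_G$ lie in $\mathcal F_\alpha$. Hence $|\ell_{H_G}|\le\ell_B\le8(kz_0)^{\alpha-1}$ by Eq. (4). The three bounds sum to at most $8\rho$. ∎

### 5.7 Proof of Lemma 6

Let $\mathcal T$ be the family of sets used by $a$, and put $b_S=\sum_{T\supseteq S}a_T$. Then $a(h)=\sum_Sb_S\hat h(S)$. Define
$$\Sigma_\le=\sum_{1\le|S|\le d}|b_S|p^{|S|},\qquad\Sigma_>=\sum_{|S|>d}|b_S|p^{|S|}.$$
Let $\Phi(x)=a(\psi_x)$ and $\|\Phi\|=\mathbb E_\nu|\Phi|$. Since $|a(h)|\le M\Sigma_>$, it suffices to show that $\Sigma_>\le e^{-d}\|\Phi\|$.

*Step 1: high-order coefficients are controlled by lower-order ones.* A $d$-element set has subsets $A_0,\dots,A_q$ with $|A_i\setminus A_j|\ge d/8$ for all $i\ne j$. Indeed, for uniformly random subsets, each ordered pair fails with probability at most $e^{-d/32}$ by Hoeffding's inequality, and $q(q+1)<e^{d/32}$.

Given $S$ with $|S|>d$, place such a family inside a $d$-element subset of $S$. The $q+1$ vectors $(\mathbf 1[A_i\subseteq T])_{T\in\mathcal T}$ are linearly dependent. After relabeling and scaling,
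$$\sum_ic_i\,\mathbf 1[A_i\subseteq T]=0\quad\text{for all }T\in\mathcal T,\qquad c_0=1\ge|c_i|.$$
Multiply by $a_T\mathbf 1[S\setminus A_0\subseteq T]$ and sum over $T$. This gives
$$\sum_ic_i\,b_{S\setminus(A_0\setminus A_i)}=0.$$
The term $i=0$ is $b_S$. Hence $|b_S|\le q|b_{S'}|$ for some nonempty $S'\subset S$ with $|S\setminus S'|\ge d/8$.

If $b_S\ne0$, then $S$ lies inside a member of $\mathcal T$. A given $S'$ therefore serves at most $q\binom tr$ such sets $S$ with $|S\setminus S'|=r$. Using $tp=\gamma d$ and $q^2\le e^d$, we obtain
$$\Sigma_>\le q^2\sum_{r\ge d/8}\frac{(\gamma d)^r}{r!}\,(\Sigma_\le+\Sigma_>)\le(e^2\gamma^{1/8})^d\,(\Sigma_\le+\Sigma_>).\tag{7}$$

*Step 2: low-order coefficients are controlled by $\|\Phi\|$.* Put $\delta_i=\Delta^i\phi(0)$, so that $\delta_0=0$. By Eq. (3), $\Phi(x)=\sum_{S\subseteq x}\delta_{|S|}b_S$. Fix $T\in\mathcal T$. For $S\subseteq T$, define
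$$\beta_S(z)=\sum_{S':\,S'\cap T=S}\delta_{|S'|}\,b_{S'}\,z^{|S'|}.$$
For $0<z\le p$ and $I\subseteq T$,
$$F(I):=\mathbb E_{x\sim\mu_z}[\Phi(x)\mid x\cap T=I]=\sum_{S\subseteq I}z^{-|S|}\beta_S(z).$$
Möbius inversion gives $|\beta_S(z)|\le z^{|S|}\sum_{I\subseteq S}|F(I)|$. Therefore
$$\sum_{S\subseteq T}|\beta_S(z)|\le\sum_{I\subseteq T}z^{|I|}(1+z)^{|T|-|I|}|F(I)|\le\Big(\frac{1+z}{1-z}\Big)^t\mathbb E_{\mu_z}|\Phi|\le e^d\,\mathbb E_{\mu_z}|\Phi|.$$
The last inequality uses $(1+z)/(1-z)\le e^{3z}$ for $z\le1/3$, and $3tp\le d$.

Truncate each $\beta_S$ to degree $d$. Since $|\delta_i|\le1$, this changes the left side by at most $\Sigma_>$. Apply Lemma 2 to the truncated polynomials in the variable $y=z/p$. They vanish at $0$. For $|S|\le d$, the coefficient of $y^{|S|}$ in the polynomial indexed by $S$ is $\delta_{|S|}b_Sp^{|S|}$. Summing over $S\subseteq T$ and $T\in\mathcal T$, and using Lemma 1(c), we get
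$$c_\alpha2^{-d}\,\Sigma_\le\le qd\,(4e)^d\big(e^d\|\Phi\|+\Sigma_>\big).$$
Since $q\le e^d$, there is $K=K(\alpha)\ge1$, independent of $\gamma$, such that
$$\Sigma_\le+\Sigma_>\le K^d\big(\|\Phi\|+\Sigma_>\big).\tag{8}$$

*Step 3: combining the bounds.* Choose $\gamma=(e^4K)^{-8}$. Eqs. (7) and (8) give $\Sigma_>\le e^{-2d}(\|\Phi\|+\Sigma_>)$. Hence $\Sigma_>\le e^{-d}\|\Phi\|$. ∎

### 5.8 Proof of Lemma 7

Let $\xi_x$ be independent exponential variables of mean 1, and let $\eta=2^{-n-2}$. We have $\Pr[\min_x\xi_x<\eta]\le1/4$ and $\mathbb E\big[\xi_x^{-1}\mathbf 1[\xi_x\ge\eta]\big]\le n+3$. So with probability at least $1/2$,
$$\min_x\xi_x\ge\eta\qquad\text{and}\qquad\sum_x\nu(x)/\xi_x\le4(n+3).\tag{9}$$
For a fixed $\Phi$ with $\mathbb E_\nu|\Phi|=1$ and any $\lambda>0$,
$$\Pr\Big[\max_x\frac{\nu(x)|\Phi(x)|}{\xi_x}<\frac1\lambda\Big]=\prod_xe^{-\lambda\nu(x)|\Phi(x)|}=e^{-\lambda}.$$

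The combinations in question lie in at most $2^{nQ}$ subspaces of dimension at most $Q$. The $L^1(\nu)$ unit sphere of each subspace has an $\eta/(2\lambda)$-net of size at most $(1+4\lambda/\eta)^Q$. Take $\lambda=C_2Q^2$ with $C_2$ a large absolute constant. Since $Q\ge n$, the nets have at most $e^\lambda/4$ points in total.

Hence some outcome satisfies Eq. (9) and makes the maximum at least $1/\lambda$ at every net point. Passing from a unit vector to its net point changes the maximum by at most $1/(2\lambda)$, because all $\xi_x\ge\eta$. So the maximum is at least $1/(2\lambda)$ on all the unit spheres. The weights
$$W_x=\frac{\nu(x)}{4n(n+3)\,\xi_x}$$
then have both required properties. ∎

### 5.9 Proof of Proposition 3

All $|Z_x|$ are at most $2\sqrt n$, except with probability at most $2^{n+1}e^{-2n}\le1/n$. Assume this event. Then $|\ell_Y(u)|\le\sum_xW_x\le\rho$. By Lemma 5 and Eq. (2),
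$$f_G=\Pi_G+f_0+r,\qquad r=-k\tilde\psi_\emptyset-H_G+Y-\sum_{G'}c_{G'}\Gamma_{G'},\qquad|c_{G'}|\le18\rho.$$
Comparing the four terms of $r$ with those of $f_0$ shows that $f_0\pm r\in\mathcal F_\alpha$. Hence $f_G\in\mathcal F_\alpha$ and $\Pi_G\le f_G\le\Pi_G+2f_0$.

Let $|S|\le k$. Eq. (5) gives $|S\cap G|\le\Pi_G(S)\le|S\cap G|+\rho k$. Since $\psi_x(S)\le|x\cap S|$, we have $\bar\psi_x(S)\le k$ and $\Gamma^+_{G'}(S)\le3|S\cap G'|$. Together with Eq. (6), this yields
$$f_0(S)\le(1+8+1+54)\rho k=64\rho k.$$
Both bounds on $f_G$ follow. ∎

### 5.10 Proof of Proposition 4

Both functions have the deterministic global gains $\ell_{f_0}$. If $d=t$, the hidden function $s_G^\circ$ vanishes on every query, so the two runs coincide.

Suppose $d<t$. Then $d\ge C_1\ln Q\ge64\ln(Q^2+1)$. For a $Q$-test $a$, write $\|a\|=\mathbb E_{x\sim\nu}|a(\bar\psi_x)|$. The functional $h\mapsto a(\bar h)$ is a $kQ$-test, and $kQ\le Q^2$. Lemma 6 therefore gives
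$$|a(h)|\le Me^{-d}\|a\|\qquad\text{for every invariant $M$-hidden }h.$$

By Lemma 5 and Eq. (2), $s_G^\circ$ is $12n^2$-hidden. The global gains of $\bar\psi_x$ lie in $[0,1]$, so $\bar\psi_x-\bar\psi_x^{\,\circ}$ is $4n^2$-hidden. Both functions are invariant. It follows that
$$|a(s_G^\circ)|\le12n^2e^{-d}\|a\|,\qquad\mathbb E_{x\sim\nu}|a(\bar\psi_x^{\,\circ})|\ge(1-4n^2e^{-d})\|a\|\ge\tfrac12\|a\|.$$
The variable $a(Y^\circ)$ is a centered Gaussian. By Lemma 7, its standard deviation satisfies
$$\sigma_a\ge\frac1{2\sqrt n}\max_xW_x|a(\bar\psi_x^{\,\circ})|\ge\frac{c\,\|a\|}{4\sqrt n\,Q^4}.$$
For large $C_1$, we conclude that
$$|a(s_G^\circ)|\le Q^{-2}\sigma_a\qquad\text{for every $Q$-test }a.\tag{10}$$

Now fix the pruner's coins. The answer to a query $T$ has the form
$$f_0(T)+\iota\,s_G^\circ(T)+\langle u_T,Z\rangle,$$
where $u_T$ is a fixed vector and $\iota\in\{0,1\}$ indicates which function is used. Condition on the first $i-1$ answers $y_1,\dots,y_{i-1}$. They determine the queries $T_1,\dots,T_i$. By induction on $i$, the component of $Z$ orthogonal to $u_{T_1},\dots,u_{T_{i-1}}$ is still a standard Gaussian on that orthogonal complement, for either value of $\iota$.

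Choose $a_1,\dots,a_i$ with $a_i=1$ so that $\sum_ja_ju_{T_j}$ is the projection of $u_{T_i}$ onto this complement. These coefficients define a $Q$-test $a$ that does not depend on $\iota$. Conditionally,
$$\sum_{j\le i}a_jy_j-a(f_0)\ \sim\ \mathcal N\big(\iota\,a(s_G^\circ),\ \sigma_a^2\big).$$
By Eq. (10), the two conditional laws of $y_i$ differ by at most $Q^{-2}$ in total variation. They coincide if $\sigma_a=0$. Coupling the runs one query at a time bounds the total distance by $1/Q\le1/n$. ∎

### 5.11 Proof of Theorem 2

For the lower bound on $R_\alpha$, use whichever pruner from Propositions 1 and 2 has the largest guarantee. When $\alpha=0$, the term $k/n$ is at most $m/n$.

For the upper bound, we may assume that $k$ divides $n$. Otherwise, use $k\lfloor n/k\rfloor\ge n/2$ elements and give the others weight zero in every feature. This changes the bound by at most a constant factor.

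Suppose a pruner has ratio $R$. Since $R\le1$, Proposition 3 gives, for every group $G$,
$$R\le\frac{\mathbb E|V'\cap G|}{k}+129\rho+\frac1n,$$
where $V'$ is the output on $f_G$. By Proposition 4, we may replace $V'$ with the output on $f_0+Y^\circ$ at a further cost of $1/n$. The law of this output does not depend on $G$. Averaging over the $N$ groups yields
$$R\le\frac{m}{Nk}+129\rho+\frac2n\le\frac mn+131\rho.$$
Finally,
$$\rho=\Big(\frac kn\Big)^{1-\alpha}+\Big(\frac{4td}{\gamma k}\Big)^{1-\alpha},\qquad d=O(\min\{t,\log Q\}),$$
which gives the stated bound. ∎
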